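# SIMULTANEOUS MONOTONE APPROXIMATION IN HIGH-ORDER MEAN

Claude

*Autonomous unpublished manuscript*

Let $h_p$ be the nondecreasing function on $[0,1]$ which minimises $\sup\{\|f-h\|_p: f\in\mathcal F\}$. We ask whether $h_p$ converges as $p\to\infty$. If $\mathcal F$ consists of two piecewise analytic functions, it converges uniformly. For two $C^\infty$ functions it may diverge, contrary to a result published in 1991. For infinite families it may diverge even when the data are polynomial: we construct a polynomial $f(t,y)$ such that divergence occurs for $\mathcal F=\{f(\cdot,y):y\in[0,1]^5\}$, with or without the constraint of monotonicity.

## 1. INTRODUCTION

Suppose that a function $f(t,y)$ is to be replaced by a function $h$ of $t$ alone, and that $h$ is judged by the largest of the errors $\|f(\cdot,y)-h\|_p$. The best $h$ in a closed convex set is a relative Chebyshev centre of the sections of $f$. It is unique for $1<p<\infty$, but need not be unique for $p=\infty$. The classical way to select a best uniform approximation is the Pólya algorithm [11], which takes the limit as $p\to\infty$. We study whether this limit exists.

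For a single function much is known. Descloux [4] proved convergence for linear approximation on a finite set, and showed that it can fail on an interval. It can also fail for general convex sets [5]. Best monotone approximations converge uniformly if the function has one-sided limits everywhere [3], but may diverge if it is only bounded and measurable [2]. As far as we know, in all earlier counterexamples the oscillation is built into the data or into the approximating set.

Huotari and Sahab studied two functions, letting $p\to\infty$ in [7] and $p\to1$ in [8]; the latter paper takes the multivariate fitting problem as its motivation. According to [7], as recalled in the introduction of [8], the best simultaneous monotone approximations to two functions with one-sided limits always converge as $p\to\infty$.

We show that this is false, even for $C^\infty$ functions (Theorem 9), but that it is true for every pair of piecewise analytic functions (Theorem 8). For the multivariate fitting problem, analyticity is not enough: the algorithm diverges for a polynomial in six variables (Theorem 10). There the oscillation is produced by the optimisation itself. A phenomenon of the same kind, with a different mechanism, occurs for zero-temperature limits of Gibbs states [1]. We do not settle the case of finite families of three or more analytic functions.

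The difficulty with two functions is that an exponentially small difference between their errors can move $h_p$ by a fixed amount. No finite asymptotic expansion can rule out oscillation of that difference. We therefore let $p$ be complex and apply the Phragmén–Lindelöf principle, an idea familiar from Ilyashenko's work on limit cycles [9].

We now fix notation. Throughout, $q=p-1$ and $[s]^q=|s|^q\operatorname{sgn}s$. Let $\mathcal M$ be the set of nondecreasing functions on $[0,1]$. Functions which agree almost everywhere are identified, and uniform convergence means convergence in $L_\infty$. For bounded $\mathcal F\subset L_\infty$ and $\mathcal K=\mathcal M\cap L_p$ or $\mathcal K=L_p$, the *centre* $h_p$ minimises $\sup_{f\in\mathcal F}\|f-h\|_p$ over $\mathcal K$, and $r_p$ is the minimum. For $1<p<\infty$ the centre exists and is unique, by uniform convexity.

We shall twice use the inequality

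$$|a|^p+|b|^p-2\Big|\frac{a+b}2\Big|^p\ge\tfrac14(a-b)^2\big(|a|^{p-2}+|b|^{p-2}\big),\qquad p\ge3.\tag{$*$}$$

To verify it, let $s=\frac12(|a|^{p-2}+|b|^{p-2})$ and note that $|a|^p+|b|^p\ge s(a^2+b^2)$ and $|(a+b)/2|^{p-2}\le s$. We also need a standard consequence of the minimax theorem.

**LEMMA 1.** *Let $\mathcal F\subset C[0,1]$ be a compact set of $L$-Lipschitz functions, let $1<p<\infty$, and let $\mathcal K=L_p$. Then $h_p$ is $L$-Lipschitz, and there is a probability measure $\lambda$ on $\mathcal F$ such that*
$$r_p^p=\min_h\int\|f-h\|_p^p\,d\lambda(f),\qquad \int[f(t)-h_p(t)]^q\,d\lambda(f)=0\quad\text{for all }t.$$

PROOF: The minimax theorem gives a $\lambda$ satisfying the first equation. Since $\|f-h_p\|_p\le r_p$ on $\mathcal F$, the minimum is attained at $h_p$. Minimising pointwise gives the second equation. Its root increases with the values $f(t)$ and commutes with the addition of constants, so it is $L$-Lipschitz in $t$. ∎

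## 2. WEIGHTED MONOTONE APPROXIMATION

In this section we approximate $\mathcal F=\{f,g\}$ from $\mathcal M$, where $f$ and $g$ have one-sided limits everywhere. We scale them so that $|f|,|g|\le1/4$. For $0\le w<\infty$ let $u_{p,w}$ minimise
$$\Phi_w(h)=\|f-h\|_p^p+w^q\|g-h\|_p^p$$
over $\mathcal M$, and let $u_{p,\infty}$ minimise $\|g-h\|_p$. Truncation shows that $|u_{p,w}|\le1/4$. Interchanging $f$ and $g$ replaces $w$ by $1/w$.

For fixed weights, the method of [3] applies.

**LEMMA 2.** *The map $(p,w)\mapsto u_{p,w}$ extends to a continuous map of $(1,\infty]\times[0,\infty]$ into $L_\infty$.*

PROOF: By symmetry we may take $w\le1$. If $a\le b$, then
$$|a-\min(x,y)|^p+|b-\max(x,y)|^p\le|a-x|^p+|b-y|^p.$$
As in [10], this and uniqueness imply that $(f,g)\mapsto u_{p,w}$ preserves order. The map also commutes with the addition of constants, so it is nonexpansive in the uniform norm. Hence it suffices to treat step functions on a common partition.

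By Jensen's inequality $u_{p,w}$ is then constant on each cell. Its value on the $i$th cell is $\max_{j\le i}\min_{k\ge i}c_{jk}$, where $c_{jk}$ is the best constant on cells $j,\dots,k$ (see [12]). If the cells have lengths $d_l$, then $c_{jk}$ minimises
$$\Big(\sum_{l=j}^k d_l\big(|f_l-c|^p+w^q|g_l-c|^p\big)\Big)^{1/p}.$$
As $p\to\infty$ this tends to $\max_l\max(|f_l-c|,w|g_l-c|)$, uniformly for $|c|\le 1/4$ and $w\le1$. The limit also has a unique minimiser. Thus $c_{jk}$ is continuous on $(1,\infty]\times[0,1]$. ∎

Write $u_w=u_{\infty,w}$, and define the continuous function
$$D(p,w)=\|g-u_{p,w}\|_p^p-\|f-u_{p,w}\|_p^p.$$
Comparing the minimality conditions for two weights shows that the first norm is nonincreasing in $w$ and the second is nondecreasing. The minimality of $u_{p,w}$ also shows that

$$h_p=u_{p,w}\ \text{ if }D(p,w)=0,\qquad h_p=u_{p,0}\ \text{ if }D(p,0)\le0,\qquad h_p=u_{p,\infty}\ \text{ if }D(p,\infty)\ge0.\tag{$**$}$$

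**THEOREM 3.** *Every sequence $h_{p_n}$ with $p_n\to\infty$ has a uniformly convergent subsequence. The limits are best simultaneous $L_\infty$ approximations, and they form a set $\{u_w:w_-\le w\le w_+\}$, where $D(\cdot,w)$ has arbitrarily large zeros whenever $w_-<w<w_+$.*

PROOF: Let $w_p=\inf\{w:D(p,w)\le0\}$, with $\inf\emptyset=\infty$, and let $w_-$ and $w_+$ be its lower and upper limits as $p\to\infty$. By $(**)$, $h_p=u_{p,w_p}$. If $w_-<w<w_+$, then each of $D(p,w)>0$ and $D(p,w)\le0$ holds for arbitrarily large $p$. So $D(\cdot,w)$ has arbitrarily large zeros, and at these $h_p=u_{p,w}$. Lemma 2 now gives the subsequences and identifies their limits. Since $r_p\le r_\infty$, each limit is a best simultaneous $L_\infty$ approximation. ∎

The next lemma shows that a change in $u_w$ forces a definite change in $D$.

**LEMMA 4.** *Let $0<v<w\le1$ and $u_v\ne u_w$. Put $R(t,c)=\max(|f(t)-c|,w|g(t)-c|)$, and let $\kappa>0$ be the essential supremum of $\max(R(t,u_v(t)),R(t,u_w(t)))$ on $\{u_v\ne u_w\}$. Then*
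$$\liminf_{p\to\infty}\big(D(p,v)-D(p,w)\big)^{1/p}\ge\kappa/w.$$

PROOF: Let $x=u_{p,v}$ and $y=u_{p,w}$. Using in turn $\|f-x\|_p\le\|f-y\|_p$, the minimality of $y$, and $(*)$, we have
$$\begin{aligned}w^q\big(D(p,v)-D(p,w)\big)&\ge\Phi_w(x)-\Phi_w(y)\\&\ge\Phi_w(x)+\Phi_w(y)-2\Phi_w\big(\tfrac{x+y}2\big)\\&\ge\frac w4\int_0^1(x-y)^2\big(R(t,x)^{p-2}+R(t,y)^{p-2}\big)\,dt.\end{aligned}$$
Take $p$th roots and apply Lemma 2. ∎

## 3. INTEGRALS OF COMPLEX POWERS

In this section $q$ is a complex variable. We describe a class of functions, closed under the solution of nondegenerate equations, in which cancellation cannot produce an oscillating exponential rate.

A *monomial* is a function $e^{-\tau q}q^{-\beta}(\log q)^l$, with $\tau\ge0$, $\beta$ real and $l$ a nonnegative integer. It is *small* if $\tau>0$, or if $\tau=0<\beta$.

A *symbol* of order $N\in\mathbb N$ is a finite family $\sigma=(\sigma_j)$ of bounded holomorphic functions $\sigma_j(z,y)$ on sets $V_j\times U$. Here the $V_j$ are open sectors covering a punctured disc about $z=0$, and $U$ is a neighbourhood of $0\in\mathbb C^d$. We require that $\sigma_j-\sigma_k=O(\exp(-\eta|z|^{-N}))$ on overlaps, for some $\eta>0$. By $\sigma(z,y)$ we mean any of the available values, and we shrink domains when convenient.

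The Ramis–Sibuya theorem [6, Theorem XI-2-3], whose proof by Cauchy integrals is uniform in $y$, says that there are holomorphic $a_n(y)$ and a constant $C$ with
$$\Big|\sigma(z,y)-\sum_{n<K}a_n(y)z^n\Big|\le C^{K+1}(K!)^{1/N}|z|^K\qquad\text{for all }K.\tag{RS}$$

Call $F(q,\xi)$ *admissible* if there are a symbol $\sigma$, a finite list $\mathfrak m$ of small monomials, a disc $B$ about $\xi=0$, and $\eta>0$ such that the following holds for every $\theta<\pi/2$. For $\xi\in B$, $|\arg q|\le\theta$ and $|q|$ sufficiently large, $F$ is holomorphic, is real at real arguments, and satisfies
$$F(q,\xi)=\sigma\big(q^{-1/N},\mathfrak m(q),\xi\big)+O(e^{-\eta|q|})\qquad\text{when }0\le\arg q\le\theta.$$
It is essential that $\eta$ does not depend on $\theta$. By (RS) and reflection, $F$ has a uniform limit $F(\infty,\xi)$ in each such sector. The variable $\xi$ may be absent.

**LEMMA 5.** *If $F_1,\dots,F_k$ are admissible and $H$ is real analytic near $(F_i(\infty,0))_i$, then $H(F_1,\dots,F_k)$ is admissible. If $F$ is admissible and $F(\infty,\cdot)$ has a simple zero at $0$, then $F(q,\xi(q))=0$ for an admissible $\xi(q)\to0$, and $G(q,\xi(q))$ is admissible whenever $G$ is.*

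PROOF: Replacing $z$ by powers of $z$, we may give the symbols a common order and common sectors. Composition is then performed sector by sector, and it preserves exponentially small differences.

For large $q$ and small $z,y$, the functions $F(q,\cdot)$ and $\sigma_j(z,y,\cdot)$ are uniformly close to $F(\infty,\cdot)$. So on a fixed small disc each has a Lipschitz inverse, with a common constant, and exactly one zero. This zero depends holomorphically on the parameters. If two of these functions differ by $\varepsilon$, their zeros differ by $O(\varepsilon)$. Thus the zeros of the $\sigma_j$ form a symbol representing $\xi(q)$. Uniqueness shows that $\xi(q)$ is real for real $q$. Substituting this symbol in that of $G$ proves the last assertion. ∎

**LEMMA 6.** *If $F(q)$ is admissible, then $|F(q)|^{1/q}$ has a limit as $q\to+\infty$.*

PROOF: First consider $P(q)=\sigma(q^{-1/N},\mathfrak m(q))$, where every monomial in $\mathfrak m$ has $\tau=0$. We claim that, uniformly for $0\le\arg q\le\pi/2$,

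(i) *either $P\sim C_0q^{-\beta}(\log q)^l$ with $C_0\ne0$, or $P=O(e^{-\eta|q|})$ for some $\eta>0$.*

By (RS), the Taylor coefficients of $a_n$ satisfy $|a_{nk}|\le C^{1+n+|k|}(n!)^{1/N}$, after increasing $C$. Each $q^{-n/N}\mathfrak m^k$ is a monomial whose exponent $\beta$ is comparable to $n+|k|$. Let $P_K$ be the finite sum of the terms $a_{nk}q^{-n/N}\mathfrak m^k$ with $\beta<K/N$. Then $P-P_K$ consists of the remainder in (RS) and of terms with $n<K$ and $n+|k|\ge c_1K$. For fixed $K$ it is $O(|q|^{-c_2K})$. Here $c_1,c_2>0$ do not depend on $K$.

If instead $K=\lfloor c_3|q|\rfloor$ with $c_3$ small, then for large $|q|$ the remainder is at most $Ce^{-K}$ and each of those terms is at most $Ce^{-n-|k|}$. Hence $P-P_K=O(e^{-\eta|q|})$.

Now collect equal monomials. If all of them cancel, every $P_K$ vanishes and the second alternative holds. Otherwise $P$ is asymptotic to the largest surviving term. This proves (i).

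For general $F$, expand its symbol in the variables corresponding to monomials with $\tau>0$; by adding a dummy variable we may assume there is one. Grouping terms with the same exponential gives numbers $0=\tau_0<\tau_1<\cdots\to\infty$ such that, for every $i$ and $\theta$,
$$F=\sum_{j\le i}e^{-\tau_jq}P_j+O(e^{-\tau'\operatorname{Re}q})+O(e^{-\eta|q|}),\qquad 0\le\arg q\le\theta,$$
with $\tau'>\tau_i$. Each $P_j$ is a power of $q$ times a function of the kind just considered, so it satisfies (i).

Suppose that $P_0,\dots,P_{i-1}$ satisfy the second alternative. Choose $\theta$ so close to $\pi/2$ that $\tau_i\cos\theta$ is less than each of the finitely many constants $\eta$ involved. On the ray $\arg q=\theta$ we then have, for some $\eta'>0$,
$$e^{\tau_iq}F=P_i+O(e^{-\eta'|q|}).\tag{ii}$$

If $P_i\sim C_0q^{-\beta}(\log q)^l$, then $e^{\tau_iq}q^\beta(\log q)^{-l}F$ tends to $C_0$ on this ray and to $\overline{C_0}$ on the conjugate ray. It is of exponential type between the rays, whose angle is less than $\pi$. By the theorems of Phragmén and Lindelöf [13, §§5.61, 5.64], it is bounded there, the two limits agree, and it tends to $C_0$ throughout the sector. Thus $|F|^{1/q}\to e^{-\tau_i}$ on the real axis.

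If every $P_i$ satisfies the second alternative, then (ii) and the same principle show that every $e^{\tau_iq}F$ is bounded on the real axis. The limit is then $0$. ∎

**LEMMA 7.** *Let $a(c)<b(c)$ be real analytic near $c_0$, and let $X(t,c)>0$ be real analytic near $[a(c_0),b(c_0)]\times\{c_0\}$. Assume either that $X$ is independent of $t$, or that $X_t\ne0$ on $(a(c),b(c))$ and its order of vanishing at each endpoint is independent of $c$. Put*
$$V(c)=\max_tX(t,c),\qquad V_0=V(c_0),\qquad \mu=V'(c_0)/V_0.$$
*Let $\gamma=0$ in the first case. In the second let $\gamma=1/k$, where $k$ is the order of the zero of $X-V$ at the maximising endpoint. If $\nu,\xi_0$ are real and*
$$c=c_0+(\nu\log q+\xi_0+\xi)/q,$$
*then*
$$\int_{a(c)}^{b(c)}X(t,c)^q\,dt=V_0^q\,q^{\mu\nu-\gamma}F(q,\xi),$$
*where $F$ is admissible and $F(\infty,\xi)=Ce^{\mu(\xi_0+\xi)}$. The constant $C>0$ is independent of $\nu$ and $\xi_0$; when $k=1$ it is $V_0/|X_t|$, evaluated at the maximising endpoint. With a different $C$, the same holds for the integrand $X^{q+1}$.*

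PROOF: Both $c-c_0$ and $q(c-c_0)^2$ are admissible with limit $0$. By Lemma 5, $V(c)^q$ is $V_0^qq^{\mu\nu}$ times an admissible function with limit $e^{\mu(\xi_0+\xi)}$. This settles the first case.

In the second case, the substitution $s=\log(V/X)$ turns either integral into
$$V(c)^q\int_0^{L(c)}e^{-qs}\rho(s,c)\,ds.$$
The density $\rho$ is analytic between the endpoints. Near $0$ it is $s^{1/k-1}$ times an analytic function of $(s^{1/k},c)$ which is positive at $(0,c_0)$. Near $L(c)$ it has the same form in $L(c)-s$, with some $k'$ in place of $k$. Integration along the segment $[0,L(c)]$ gives the continuation to complex $c$.

For $0\le\arg q\le\theta$ and $|q|$ large, $\operatorname{Re}(qs)\ge0$ on this segment. Translate the segment by $\varepsilon e^{-i\omega}$, where $\omega=\pi/4$ and $\varepsilon$ is small and independent of $\theta$. Cauchy's theorem gives
$$\int_0^{L}=\int_0^{\varepsilon e^{-i\omega}}-\int_L^{L+\varepsilon e^{-i\omega}}+O(e^{-\varepsilon|q|/2}).$$
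Now let $\omega$ run through the multiples of $\pi/4$. The bounded functions
$$q^{1/k}\int_0^{\varepsilon e^{-i\omega}}e^{-qs}\rho(s,c)\,ds,\qquad|\arg q-\omega|<\pi/3,$$
form a symbol of order $k$ in $(q^{-1/k},c-c_0)$, since their differences come from arcs on which $\operatorname{Re}(qs)\ge\varepsilon|q|/2$. Likewise the integral from $L$ is $e^{-qL(c)}q^{-1/k'}$ times a symbol. As in the first paragraph, $e^{-qL(c)}q^{1/k-1/k'}$ is a small monomial times an admissible function. Hence $F$ is admissible, and its limit is given by Watson's lemma. ∎

## 4. SIMULTANEOUS MONOTONE APPROXIMATION OF ANALYTIC FUNCTIONS

We return to the notation of Section 2. A function is *piecewise analytic* if $[0,1]$ has a finite partition such that, inside each piece, the function agrees with one that is real analytic on a neighbourhood of the closed piece. Jumps are allowed.

**THEOREM 8.** *If $f$ and $g$ are piecewise analytic, then their best simultaneous approximations $h_p$ from $\mathcal M$ converge uniformly, as $p\to\infty$, to a best simultaneous $L_\infty$ approximation.*

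PROOF: Choose a common partition such that, inside each piece, each of $f$, $g$ and $f-g$ is constant or has nonvanishing derivative. Call the partition points, including $0$ and $1$, *nodes*. For $0<w<\infty$ put
$$m=m_w=\frac{f+wg}{1+w},\qquad\psi(t,c)=[f(t)-c]^q+w^q[g(t)-c]^q.$$
Then $\psi(t,c)$ has the sign of $m(t)-c$. Let $Z$ be the finite set consisting of the nodes and the isolated zeros of $m'$. A *branch* is the inverse of $m$ on a component of $[0,1]\setminus Z$ where $m'>0$. Neither $Z$ nor the branches depend on $p$. We proceed through three lemmas.

**LEMMA (i)** *The function $u=u_{p,w}$ is continuous except at nodes. It is constant on each of at most $2|Z|$ disjoint open intervals, called blocks, and equals $m$ at all other points which are not nodes. The closure of each block meets $Z$. Each endpoint of a block on which $u=c$ belongs to $Z$ or is the value of a branch at $c$.*

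PROOF: Let $\Psi(t)=\int_0^t\psi(s,u(s))\,ds$. Varying $u$ in the directions $\pm1$, $\chi_{[t,1]}$ and $\pm u$ gives $\Psi(1)=0$, $\Psi\ge0$ and $\int\Psi\,du=0$. Thus $u$ is constant on the components of $\{\Psi>0\}$, which we take as the blocks.

If $\Psi(t)=0$ and $t$ is not a node, the signs of the one-sided derivatives of $\Psi$ give $m(t)\le u(t-)\le u(t+)\le m(t)$. So $u$ is continuous at $t$ and equals $m(t)$.

At a left endpoint $a\notin Z$ we have $m(a)=c$, and $m>c$ at points arbitrarily near $a$ on the right. Hence $m'(a)>0$. The same conclusion holds at a right endpoint outside $Z$. If the closure of a block missed $Z$, then $m$ would increase strictly on it and yet equal $c$ at both ends. Finally, each point of $Z$ lies in the closure of at most two blocks. ∎

A block therefore has one of finitely many *types* $(a(c),b(c))$, each entry being a branch or a constant in $Z$. Put $\Delta(t,c)=|g(t)-c|^p-|f(t)-c|^p$ and
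$$E(q,c)=\int_{a(c)}^{b(c)}\psi(t,c)\,dt,\qquad G(q,c)=\int_{a(c)}^{b(c)}\big(\Delta(t,c)-\Delta(t,m(t))\big)\,dt.$$
The level $c$ of a block satisfies $E(q,c)=0$, and
$$D(p,w)=\int_0^1\Delta(t,m(t))\,dt+\sum_{\text{blocks}}G(q,c).\tag{ii}$$

Suppose now that $h_p$ does not converge uniformly. By Theorem 3, after interchanging $f$ and $g$ if necessary, there is an open interval $J\subset(0,1)$ on which $u_w$ is not constant and such that $D(\cdot,w)$ has arbitrarily large zeros for each $w\in J$.

**LEMMA (iii)** *There are $v<w$ in $J$, with $u_v\ne u_w$, for which the following holds, with $R$ and $\kappa$ as in Lemma 4. If $t\in Z$ and $u_w(t)=m(t)$, then $R(t,m(t))<\kappa$. At a node this applies to the limits from each side separately.*

PROOF: Fix $v\in J$ such that $u_w\ne u_v$ for an open interval of values $w>v$ in $J$. The inequality is clear if $f(t)=g(t)$. It also holds if $u_v(t)\ne m(t)$, for then
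$$\kappa\ge R(t,u_v(t))>R(t,m(t)),$$
since $m(t)$ is the unique minimiser of $R(t,\cdot)$. It remains to show that only countably many $w$ admit a point $t\in Z$ with $f(t)\ne g(t)$ and $u_v(t)=m_w(t)$.

At either side of a node, this equation determines $w$. If $t$ is not a node, put $c=u_v(t)$. Then $c\ne m_v(t)$, so Lemmas (i) and 2 show that $u_v$ is constant near $t$. Thus $c$ lies in a countable set depending only on $v$. Also $g(t)\ne c$, and the equations $m_w(t)=c$, $m_w'(t)=0$ say that $w$ is a critical value of $(c-f)/(g-c)$. An analytic function of one variable has only countably many critical values. ∎

Fix these $v$ and $w$. Choose $0<\kappa_0<\kappa_1<\kappa$ such that $\kappa_0$ exceeds the finitely many numbers $R(t,m(t))$ in Lemma (iii).

**LEMMA (iv)** *There is a countable set $\mathcal G$ of admissible functions with the following property. Given $p_n\to\infty$ and a block of each $u_{p_n,w}$, with level $c_n$, there is an $F\in\mathcal G$ such that, along a subsequence,*
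$$G(q_n,c_n)=F(q_n)+O\big((\kappa_1/w)^{q_n}\big).$$

PROOF: We may assume that the type is fixed, that $c_n\to c_0$, and that the endpoints $a_n,b_n$ tend to $a_0,b_0$.

Suppose the left endpoint is given by a branch and $a_0\in Z$. Since $u_{p_n,w}(a_n)=m(a_n)=c_n$, we have $u_w=m=c_0$ at $a_0$, on the side from which $a_n$ approaches. So $R(t,c_n)\le\kappa_0$ between $a_n$ and $a_0$ for large $n$. Now
$$|\psi(t,c)|\le2R(t,c)^q,\qquad|\Delta(t,c)|,\ |\Delta(t,m(t))|\le(R(t,c)/w)^p.$$
Replacing the branch by the constant $a_0$ therefore changes $E$ by $O(\kappa_0^q)$ and $G$ by $O((\kappa_0/w)^q)$. We make this replacement, and the corresponding one on the right when it applies. Each endpoint is now either constant or *moving*, that is, a branch whose value at $c_0$ is outside $Z$. Both $E$ and $G$ are defined for all $c$ near $c_0$, and
$$E(q_n,c_n)=O(\kappa_0^{q_n}).\tag{v}$$

If $a_0=b_0$, this point is in $Z$, so now $G=0$ and we take $F=0$. Otherwise $u_w=c_0$ on $(a_0,b_0)$. There are only countably many such $c_0$, so it suffices to produce one $F$ for each type and each $c_0$. Let
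$$\alpha=\operatorname*{ess\,sup}_{a_0<t<b_0}R(t,c_0).$$
If $\alpha\le\kappa_0$, we again take $F=0$. Assume that $\alpha>\kappa_0$.

Subdivide $(a_0,b_0)$ at a nonempty finite set of points which includes $Z\cap(a_0,b_0)$. Do this so finely that $f$, $g$ and $f-g$ vary by less than $\kappa_0/2$ inside each subinterval. On each subinterval, discard from $E$ and $G$ the powers of $f-c$, $g-c$ or $f-g$ whose base vanishes somewhere on the closed subinterval when $c=c_0$. For $c$ near $c_0$ this causes errors $O(\kappa_0^q)$. The resulting functions $\tilde E$ and $\tilde G$ are signed sums of integrals to which Lemma 7 applies, all with $V_0\le1/2$. In particular, $\tilde G$ is admissible after the substitution of that lemma.

In $\tilde E$ the largest $V_0$ is $\alpha$. We claim that the integrals with $V_0=\alpha$ can be grouped into terms
$$\pm\alpha^qq^{\mu_j\nu-\gamma_j}F_j(q,\xi),\qquad F_j(\infty,\xi)=C_je^{\mu_j(\xi_0+\xi)},\quad C_j>0,\tag{vi}$$
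where $F_j$ is admissible, $\mu_j\neq0$, and the sign is opposite to that of $\mu_j$. This is clear when the maximum is attained at a point $t_j$ independent of $c$, since then $V(c)$ is $|f(t_j)-c|$ or $w|g(t_j)-c|$.

Consider a moving left endpoint with $R(a_0,c_0)=\alpha$. On the first subinterval $\psi=X^q-Y^q$, where $X$ and $Y$ are $|f-c|$ and $w|g-c|$ in some order. We have $X_c<0$ and $X-Y=(1+w)(m-c)$. Thus $X=Y$ and $X_t>Y_t$ at $a(c)$, and the definition of $\alpha$ forces $X_t\le0$. Both integrals therefore have $V(c)=X(a(c),c)$, and
$$V'=X_ta'+X_c<0.$$
If $X_t=0$, then $X$ is independent of $t$, and its integral is larger than that of $Y$ by a factor of order $q$. If $X_t<0$, the difference of the integrals has coefficient $\alpha(|X_t|^{-1}-|Y_t|^{-1})>0$. In either case they combine into one positive term with $\mu_j<0$. In the same way, a moving right endpoint with $R(b_0,c_0)=\alpha$ gives a negative term with $\mu_j>0$. This proves the claim.

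Both signs occur in (vi). Indeed, each grouped term has an integrand of constant sign, and at $(q_n,c_n)$ it has modulus $(\alpha+o(1))^{q_n}$. The other terms of $\tilde E$ are exponentially smaller. So a single sign would contradict (v).

The maximum of $\mu_j\nu-\gamma_j$ over the positive terms decreases from $+\infty$ to $-\infty$ as $\nu$ increases, and the maximum over the negative terms increases. Choose $\nu$ so that both equal the same number $\beta$. Then $\alpha^{-q}q^{-\beta}\tilde E$ is admissible, with limit
$$\sum_{\mu_j\nu-\gamma_j=\beta}\pm C_je^{\mu_j(\xi_0+\xi)}.$$
As a function of $\xi_0+\xi\in\mathbb R$, this sum has negative derivative and takes both signs. Let $\xi_0$ be its zero. Lemma 5 gives a real $\tilde c(q)\to c_0$ such that $\tilde E(q,\tilde c(q))=0$ and $F(q):=\tilde G(q,\tilde c(q))$ is admissible.

Finally we compare $\tilde c$ with $c_n$. The integrands of $E$ and $G$ vanish at moving endpoints. Hence, for $q>1$,
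$$-E_c=q\int_{a(c)}^{b(c)}\big(|f-c|^{q-1}+w^q|g-c|^{q-1}\big)\,dt,\qquad|G_c|\le2w^{-q}(-E_c).$$
Since $E(q,\tilde c(q))=O(\kappa_0^q)$, integration in $c$ and (v) give
$$|G(q_n,c_n)-G(q_n,\tilde c(q_n))|=O\big((\kappa_0/w)^{q_n}\big).$$
So $F$ has the required property. ∎

We can now finish the proof of Theorem 8. Discarding short intervals about the zeros of $f-g$ and applying Lemma 7, we write the first integral in (ii) as $F_0(q)+O(\kappa_0^q)$, with $F_0$ admissible. There are countably many sums $F$ of $F_0$ and finitely many members of $\mathcal G$. By Lemma 6, each has a limit $\lim|F(q)|^{1/q}$. Choose $r\in(\kappa_1/w,\kappa/w)$ different from all these limits.

At large zeros of $D(\cdot,v)$, Lemma 4 gives $D(p,w)<-r^p$. Since $D(\cdot,w)$ is continuous and also has arbitrarily large zeros, there are $p_n\to\infty$ with $D(p_n,w)=-r^{p_n}$. By (ii) and Lemmas (i) and (iv), one of the sums $F$ satisfies
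$$F(q_n)=-r^{p_n}+O\big((\kappa_1/w)^{q_n}\big)$$
along a subsequence. Its limit is therefore $r$, a contradiction. ∎

## 5. DIVERGENCE OF THE PÓLYA ALGORITHM

In this section we work on whatever interval is convenient; an affine change of variable carries the examples to $[0,1]$. We first show that analyticity in Theorem 8 cannot be replaced by smoothness.

**THEOREM 9.** *There are $f,g\in C^\infty[0,1]$ and distinct continuous functions $h',h''$ such that the best simultaneous monotone approximation $h_p$ equals each of $h'$ and $h''$ for arbitrarily large $p$.*

PROOF: We work on $[-2,3]$. Let $f$ be smooth, odd on $[-2,2]$ and zero on $[2,3]$, with $f(t)=e^{-(t+1)^2}$ for $|t+1|\le\frac12$ and $0\le f\le e^{-1/4}$ on the rest of $[-2,0]$. Put $\zeta(s)=e^{-3/s^2}\cos(4/s^2)$, with $\zeta(0)=0$. Let $\varphi$ be an odd increasing diffeomorphism of $[-2,2]$ with $\varphi'(t)=1+\frac12\zeta(t+1)$ for $|t+1|\le\frac12$. Define $g=f\circ\varphi^{-1}$ on $[-2,2]$, and extend $g$ smoothly so that it increases from $0$ to $\frac12$ on $[2,3]$.

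On $[-2,2]$ the functions $[f]^q$ and $[g]^q$ are odd, and they are nonnegative on the left half. Their integrals against any nondecreasing function are therefore at most $0$, so $0$ is the best monotone approximation to both $f$ and $g$ there. Hence $u_{p,0}=0$ and $u_{p,\infty}=g\chi_{[2,3]}$ for every $p$.

For $\operatorname{Re}a>0$ we have $\int_{\mathbb R}e^{-ps^2-a/s^2}ds=\sqrt{\pi/p}\,e^{-2\sqrt{ap}}$. Taking $a=(2+i)^2$, we find for both $w=0$ and $w=\infty$ that
$$D(p,w)=\int_{-2}^2|f|^p(\varphi'-1)\,dt+O(2^{-p})=\sqrt{\pi/p}\;e^{-4\sqrt p}\cos(2\sqrt p)+O(e^{-p/4}).$$
By $(**)$, for large integers $n$ we have $h_p=g\chi_{[2,3]}$ when $\sqrt p=n\pi$, and $h_p=0$ when $\sqrt p=(n+\frac12)\pi$. ∎

It follows that the map $(f,g)\mapsto h_p$ does not preserve order for every $p$, although this is asserted in Lemma (i) of the proof of [8, Theorem 13]. If it did, it would be nonexpansive in the uniform norm, and Theorem 8 for step functions would give convergence for all continuous pairs.

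We end with the multivariate fitting problem.

**THEOREM 10.** *There is a polynomial $f(t,y)$ on $[0,1]\times[0,1]^5$ with the following properties. For $1<p<\infty$, the centres of $\{f(\cdot,y):y\in[0,1]^5\}$ relative to $\mathcal M$ and relative to $L_p$ are the same function $h_p$. The $h_p$ have a common Lipschitz constant, and there is a point $t_0$ at which $h_p(t_0)$ has no limit as $p\to\infty$. In particular, $h_p$ does not converge even in measure.*

PROOF: We first construct a family on $[-4,4]$ whose unconstrained centres diverge. It has four kinds of members, together with their reflections. A *gauge* sets a level of error. To stay below this level, the *sources* forbid raising the approximation near certain points $1+y$, and the *links* pass this prohibition from $y$ to $\varepsilon y$. The *probes* require the approximation to be raised where $y$ is of order $p^{-1/8}$. These demands conflict along one sequence of exponents and are compatible along another.

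*The family.* Let $A=\int_{\mathbb R}e^{-s^4}ds$ and
$$\mu(\eta)=A^{-1}\int_{\mathbb R}e^{-(k^2s^2-\eta^4)^2}ds,\qquad\eta\ge0.$$
The function $k\mu$ is independent of $k$, equals $1$ at $0$, and tends to $0$ at $\infty$. Its derivative with respect to $\eta^4$ is positive at $0$. So we can fix $k>1$ with $\max\mu>1$. Choose $\sigma>0$, $\eta_0>0$, an interval $I=[\rho,1]$ with $0<\rho<1$, and a compact interval $J\subset(0,\infty)$, such that
$$\mu\ge1+2\sigma\ \text{ on }\eta_0I,\qquad\mu\le1-\sigma\ \text{ off }J.$$
Then choose $\varepsilon\in(0,\rho)$ so small that $\varepsilon\max\mu\le1-\sigma$ and $\varepsilon^{1/2}J\subset(\varepsilon,\rho)$.

For $y\in[0,1]$ and $z\in[\frac14,\frac12]$, put $d=2+y+\varepsilon y$ and
$$P(x)=(1+\varepsilon)z\,(x-1-y)(x+1+\varepsilon y)\big(1+(\varepsilon^{-1}-1)z^2(x-1-y)^2\big).$$
The real zeros of $P$ are $1+y$ and $-1-\varepsilon y$. When $z=1/d$, the values of $|P'|$ at these zeros are $1+\varepsilon$ and $(1+\varepsilon)/\varepsilon$. Consider the following polynomials $W$.

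| Kind | $W(x)$ | Parameters |
|---|---|---|
| gauge | $x^4(1-4x^2)^2$ | none |
| source | $(x+1+y)^4$ | $y\in I$ |
| link | $P(x)^4+(zd-1)^2$ | $y\in[0,1]$, $z\in[\frac14,\frac12]$ |
| probe | $\frac19(4x-1)^2\big(k^2(x-1-y)^2-y^4\big)^2$ | $y\in[0,1]$ |

Fix $c>0$ such that $cW\le\frac12$ on $[-4,4]$ for all of them. Let $\mathcal F$ consist of the functions $f=1-cW$ and their reflections $-f(-x)$, and write $\phi$ for the gauge function. Let $h_p$ be the centre of $\mathcal F$ relative to $L_p$. By uniqueness it is odd, and by Lemma 1 it has a Lipschitz constant $L$ independent of $p$.

*Estimates for the peaks.* Put
$$\tau=(cp)^{-1/8},\qquad a=A\tau^2,\qquad\delta=\tau^{3/2}.$$
We have $0\le e^{-cpW}-f^p\le1/p=O(\tau^8)$. A simple zero $x_0$ of a polynomial $Q$ contributes $a(|Q'(x_0)|^{-1}+O(\tau^4))$ to $\int e^{-cpQ^4}$. This follows by substituting $s=Q(x)$, since the linear term of $dx/ds$ integrates to zero. A double zero of $W$ contributes an amount of order $\tau^4$ to $\int e^{-cpW}$. The following estimates hold uniformly in the parameters.

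(i) For the gauge, $\|\phi\|_p^p=a(1+(C+o(1))\tau^2)$ with $C>0$.

(ii) For a source, $\int e^{-cpW}\le a$.

(iii) For a link, the integrals of $e^{-cpW}$ over $x>0$ and over $x<0$ are at most $a(\frac1{1+\varepsilon}+O(\tau^4))$ and $a(\frac\varepsilon{1+\varepsilon}+O(\tau^4))$, respectively.

(iv) For a probe, $\int e^{-cpW}=a(\mu(y/\tau)+o(1))$.

In (iii) we have used $|zd-1|e^{-cp(zd-1)^2}\le\tau^4$. In (iv), the range $x<\frac12$ contributes $O(\tau^4)$. On $x\ge\frac12$, substitute $x=1+y+\tau^2s$. Dominated convergence applies when $y/\tau$ is bounded, and the rescaled integral tends uniformly to $0$ as $y/\tau\to\infty$.

In (ii) and (iii), the points farther than $\delta$ from the zeros of $x+1+y$ and of $P$ contribute less than any power of $\tau$. In (iv), if $y/\tau\in J$, the points farther than $\delta$ from $1+y$ contribute $o(a)$.

*The first sequence.* Let $\tau=\varepsilon^{n+1/2}$ and $n\to\infty$. We show that $h_p(\frac14)\to0$. Put
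$$S_j=\varepsilon^{-j}\big(\tau J+(2j+1)[-\delta,\delta]\big),\qquad S=\bigcup_{j=0}^nS_j.$$
Since $n\delta=o(\tau)$, for large $n$ we have $S\subset(0,\rho-\delta)$ and $S_n\subset(\varepsilon+\delta,\rho)$. If $y\in[0,1]$ and $\varepsilon y$ is within $\delta$ of $S_j$, it follows that $j<n$ and
$$[y-\delta,y+\delta]\subset S_{j+1}.\tag{v}$$

Let $u$ be the odd function which equals $p^{-1}\log(1/\varepsilon)$ on $1+S$ and vanishes on the rest of $[0,4]$. For $f=1-cW$ and large $p$ we have $|f-u|^p\le e^{-cpW}e^{-pu}$. The last factor is $\varepsilon$ on $1+S$, is $1/\varepsilon$ on $-1-S$, and is $1$ elsewhere.

For a source, this factor is $1$ near the peak. For a link, either it is at most $1$ near both peaks, or by (v) it is $\varepsilon$ near $1+y$ and at most $1/\varepsilon$ near $-1-\varepsilon y$. In the latter case the two bounds in (iii) are merely interchanged. Thus
$$\|f-u\|_p^p\le a(1+O(\tau^4))$$
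for all sources and links. For a probe with $y/\tau\in J$ we have $[y-\delta,y+\delta]\subset S_0$. So, by the choice of $J$ and $\varepsilon$, every probe has $\|f-u\|_p^p\le a(1-\sigma+o(1))$.

By (i), all these quantities are eventually less than $\|\phi\|_p^p$. Reflection does not change the distance to $u$, and $\phi\le1-9c$ on the support of $u$. Hence
$$r_p^p\le\|\phi\|_p^p+O((1-9c)^p).$$
Both $\phi$ and $-\phi$ belong to $\mathcal F$. Applying $(*)$ to $\phi+h_p$ and $\phi-h_p$, we obtain
$$\int h_p^2\,\phi^{p-2}=O((1-9c)^p).$$
Since $\phi\ge1-c$ on $[0,\frac12]$, it follows that $\int_0^{1/2}h_p^2\to0$. The Lipschitz bound gives $h_p(\frac14)\to0$.

*The second sequence.* Let $\eta_0\tau=\varepsilon^n$ and $n\to\infty$. We show that $\liminf h_p(\frac14)>0$. The intervals $I_j=\varepsilon^jI$, $0\le j\le n$, are disjoint; let $Y$ be their union. Define a measure $\nu$ on $\mathcal F$ by placing

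- $dy$ on the sources, $y\in I_0$;
- $(1+\varepsilon)\,dy$ on the links with $z=1/d$ and $y\in I_0\cup\dots\cup I_{n-1}$;
- $(1+\sigma)^{-1}dy$ on the probes with $y\in I_n$.

Its total mass is
$$\nu(\mathcal F)=2|Y|-\frac\sigma{1+\sigma}|I_n|.\tag{vi}$$

Let $s\in I_j$ be at least $\delta$ from the ends of $I_j$, and let $x=\pm(1+s)$. Among the functions carrying $\nu$, let $\mathcal F_x$ consist of those with a peak within $\delta$ of $x$; for a probe we take the peak to be $1+y$. These functions satisfy $b_p\le f(x)\le1$, where $b_p=1-O(\delta^4)$. We claim that
$$\int_{\mathcal F_x}f(x)^p\,d\nu\ge a(1-O(\delta)).\tag{vii}$$

For $x=-1-s$ and $j=0$, this is immediate from the sources. Next, within $\delta$ of a zero $x_0$ of $P$ we have $|P(x)|\le(1+O(\delta))|P'(x_0)||x-x_0|$. Thus for $x=1+s$ and $j<n$ the links contribute at least $(1+\varepsilon)\cdot\frac a{1+\varepsilon}(1-O(\delta))$. For $x=-1-s$ and $j\ge1$ they contribute at least $(1+\varepsilon)\cdot\frac1\varepsilon\cdot\frac{\varepsilon a}{1+\varepsilon}(1-O(\delta))$, since the zero $-1-\varepsilon y$ moves with speed $\varepsilon$. Finally, for $x=1+s$ and $j=n$, the probes contribute at least $a(\mu(s/\tau)-o(1))/(1+\sigma)$. This exceeds $a$ for large $n$, because $s/\tau\in\eta_0I$. So (vii) holds.

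If $b_p\le t\le1$ and $e\ge0$, then
$$(t+e)^p\ge t^p(1+pe),\qquad|t-e|^p\ge t^p\max(0,1-pe/b_p),$$
and the two factors multiplying $t^p$ have sum at least $1+b_p$. As $h_p$ is odd, we may apply this with $e=|h_p(x)|$ to get
$$\int\big(|f(x)-h_p(x)|^p+|f(-x)-h_p(-x)|^p\big)\,d\nu\ge a(2-O(\delta)).$$
Integration in $s$ gives $\nu(\mathcal F)\,r_p^p\ge a(2|Y|-O(n\delta))$. Since $|I_n|$ is a fixed multiple of $\tau$ and $n\delta=o(\tau)$, (vi) yields
$$r_p^p\ge a(1+c_1\tau)\tag{viii}$$
for some $c_1>0$ and all large $n$.

Let $\lambda$ be the measure of Lemma 1. Then $r_p^p\le\int\|f\|_p^p\,d\lambda$. By (i)–(iv), the integrand is $O(a)$ on the probes and their reflections, and is at most $a(1+O(\tau^2))$ elsewhere. By (viii), after reflecting $\lambda$ if necessary, the probes have $\lambda$-mass at least $c_2\tau$, with $c_2>0$.

Every probe equals $1$ at $x=\frac14$. No $W$ vanishes at $-\frac14$, so by compactness there is a $b<1$ with $-b\le f(\frac14)\le1$ for all $f\in\mathcal F$. The second equation of Lemma 1 now gives
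$$c_2\tau\big(1-h_p(\tfrac14)\big)^q\le\big(b+h_p(\tfrac14)\big)^q.$$
Since $\tau^{1/q}\to1$, we conclude that $\liminf h_p(\frac14)\ge(1-b)/2>0$. Thus $h_p(\frac14)$ diverges.

*Passage to one polynomial.* The family $\mathcal F$ is the union of eight families, each parametrised polynomially by $[0,1]^2$ if we allow unused parameters. Assign them to the vertices of $[0,1]^3$ and interpolate multilinearly. This gives a polynomial on $[-4,4]\times[0,1]^5$ whose sections include $\mathcal F$ and lie in its convex hull. The sections therefore have the same centres as $\mathcal F$.

Finally, add $Lx$ to this polynomial. The unconstrained centre becomes $h_p(x)+Lx$. It is nondecreasing, so it is also the centre relative to $\mathcal M$. ∎
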